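\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Finite Three-layer Neural Networks Can Learn\\ Exponentially Faster than Their Mean Field Limits}
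\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean field limit replaces a wide neural network by a deterministic dynamics in which features are still learned. For three-layer networks with i.i.d.\ initialization, Pham and Nguyen showed that this dynamics reaches a global optimum under a convergence assumption, and left its speed open. The question matters because the limit is meant to explain what networks of reasonable size learn in reasonable time.

We prove that it cannot play this role in general. There is a noiseless classification task in dimension $d$ that a three-layer network of polynomial size, with mean field scaling and i.i.d.\ initialization, learns to vanishing error in polynomially many steps of stochastic gradient descent with constant learning rates. On the same task, the mean field limit is no better than a constant predictor until time $\exp(d^{c})$. The lower bound is not tied to the hyperparameters of the successful network. It holds at every fixed depth, with or without biases, for all regular activations, losses and learning rate schedules, and for every rotation invariant law of the first layer. The cause is symmetry: in the limit, \textit{each individual neuron} beyond the first layer inherits every symmetry of the data. A finite network escapes by amplifying its initial fluctuations, even when they are exponentially small. A correlated initialization restores polynomial-time learning in the limit.
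\end{abstract}

\section{Introduction}

Infinite-width limits are among the main tools for studying how neural networks are trained. The kernel limit is known to understate what a network can do, since there are tasks that finite networks learn efficiently and fixed features do not (\cite{DM20}). The mean field (MF) limit retains feature learning, and for two-layer networks it has produced global convergence theorems (\cite{MMN18,CB18}) and sharp descriptions of learnable functions (\cite{ABM22}). It is commonly treated as the ideal case. One first shows that the limit learns, and then asks how many neurons are needed to keep up with it.

Pham and Nguyen \cite{PN21} carried this program to three layers. They constructed the MF limit of a network trained by stochastic gradient descent (SGD), bounded the distance between the two, and proved global convergence of the limit from an i.i.d.\ initialization, under an assumption on the mode of convergence. Their convergence theorem has no rate, and their approximation bound grows at least exponentially with time. To turn these results into a theory of efficient learning, one would need the limit to be fast on the tasks on which finite networks are fast.

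We show that this fails by an exponential margin. The argument has two parts, which follow the setup in Section \ref{sec:setup}.

\paragraph*{Step 1 (Theorems \ref{thm:sym} and \ref{thm:lower} in Section \ref{sec:lower}):}
Under i.i.d.\ initialization, every neuron of the limit beyond the first layer is invariant under the symmetries shared by the data and the law of the first layer. With two layers this is harmless, because the only such neuron is the output. With three or more, it forbids the network from building a symmetric function out of non-symmetric parts. We turn this into a quantitative bound valid for any data distribution. We then apply it to a task in which the label depends on the orientation of a planar point cloud. On this task the output of the limit stays essentially constant on the data for a time $\exp(d^c)$.

\paragraph*{Step 2 (Theorem \ref{thm:finite} in Section \ref{sec:upper}):}
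A three-layer network with i.i.d.\ initialization and widths $d^6$ and $d$ learns the same task in $d^7$ steps of SGD. The learning rates are constant, and there is no regularization, added noise or layerwise schedule. The proof cannot pass through the MF limit. Instead it follows the initial fluctuations of the second layer as they grow and split the neurons into many groups, each computing a different non-symmetric feature. The conclusion persists for widths up to $\exp(d^c)$.

\medskip
The two steps give an exponential separation between finite networks and i.i.d.\ MF limits of every fixed depth. They also rule out a polynomial version of the approximation theorem of \cite{PN21} (Corollary \ref{cor:sep}). The framework of \cite{PN21} does offer a remedy: with a correlated initialization that uses no information about the task, the limit learns in polynomial time (Theorem \ref{thm:corr}). All proofs are in the appendices.

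\paragraph*{Notations.}
$C$ and $c$ are positive absolute constants whose values may change, and $O(\cdot)$ hides such constants. A subscript $L$ allows dependence on the depth. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm under the data distribution and for the associated operator norm.

\section{Neural networks and their mean field limits}\label{sec:setup}

\subsection{Three-layer neural network}\label{sec:net}

We use the network of \cite{PN21} with a linear output:
\[
\hat{\mathbf y}(k,x)=\frac1{n_2}\sum_{j=1}^{n_2}\w_3(k,j)\,\varphi_2(\mathbf H_2(k,x,j)),\qquad
\mathbf H_2(k,x,j)=\frac1{n_1}\sum_{i=1}^{n_1}\w_2(k,i,j)\,\varphi_1(\ip{\w_1(k,i)}{x}).
\]
At step $k$, SGD draws a fresh sample $(x,y)$ from a distribution $\cP$ on $\R^d\times\R$. With $r=-\partial_2\cL(y,\hat{\mathbf y}(k,x))$ and all right-hand sides evaluated at step $k$, it sets
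\begin{align*}
\w_3(j)&\leftarrow \w_3(j)+\epsilon\xi_3\, r\,\varphi_2(\mathbf H_2(x,j)),\\
\w_2(i,j)&\leftarrow \w_2(i,j)+\epsilon\xi_2\, r\,\w_3(j)\varphi_2'(\mathbf H_2(x,j))\,\varphi_1(\ip{\w_1(i)}{x}),\\
\w_1(i)&\leftarrow \w_1(i)+\epsilon\xi_1\, r\,\Big(\frac1{n_2}\sum_{j}\w_3(j)\varphi_2'(\mathbf H_2(x,j))\w_2(i,j)\Big)\varphi_1'(\ip{\w_1(i)}{x})\,x.
\end{align*}
The initialization is \textit{i.i.d.}\ if all weights are independent and those of layer $i$ have a common law $\rho^i$ that does not depend on the widths.

\subsection{Mean field limit}

Our lower bound applies at any depth $L\ge2$ and allows biases, so we describe the limit in that generality, following \cite{PN21,NP23}. Neurons of layer $i$ are points $c_i$ of a probability space $(\Omega_i,P_i)$, and $\Omega_L$ is a single point. With $C_i\sim P_i$ and $z=(x,y)$, the forward and backward passes are
\begin{align*}
H_1(x,c_1)&=\ip{w_1(c_1)}{x}+b_1(c_1),\\
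H_i(x,c_i)&=\E_{C_{i-1}}\big[w_i(C_{i-1},c_i)\varphi_{i-1}(H_{i-1}(x,C_{i-1}))\big]+b_i(c_i),\qquad \hat y(x)=\varphi_L(H_L(x)),\\
\Delta_L(z)&=\partial_2\cL(y,\hat y(x))\,\varphi_L'(H_L(x)),\\
\Delta_{i-1}(z,c_{i-1})&=\E_{C_i}\big[\Delta_i(z,C_i)w_i(c_{i-1},C_i)\big]\,\varphi_{i-1}'(H_{i-1}(x,c_{i-1})).
\end{align*}
For $Z=(X,Y)\sim\cP$, the parameters $W=(w_i,b_i)_{i\le L}$ solve the MF ODEs
\begin{align*}
\partial_t w_1(c_1)&=-\xi_1(t)\,\E_Z[\Delta_1(Z,c_1)X],\qquad\qquad \partial_t b_i(c_i)=-\xi_i^b(t)\,\E_Z[\Delta_i(Z,c_i)],\\
\partial_t w_i(c_{i-1},c_i)&=-\xi_i(t)\,\E_Z[\Delta_i(Z,c_i)\varphi_{i-1}(H_{i-1}(X,c_{i-1}))]\qquad(i\ge2).
\end{align*}
We write $H_i(t,x,c_i)$ and $\hat y(t,x)$ for the values at time $t$. Time $t$ corresponds to step $\lfloor t/\epsilon\rfloor$ of SGD.

\begin{assumption}[Regularity]\label{as:reg}
For some $K\ge2$, the following are bounded by $K$: the activations $\varphi_1,\dots,\varphi_{L-1}$, all derivatives $\varphi_i'$, the derivative $\partial_2\cL$, the input $X$, the schedules, and the initial weights $w_i(0,\cdot,\cdot)$ for $i\ge2$. The schedules are continuous. Each $\varphi_i'$ is Lipschitz, and $\partial_2\cL(y,\cdot)$ is Lipschitz uniformly in $y$.
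\end{assumption}

Under this assumption the MF ODEs have a unique global solution (Appendix \ref{app:sym}). The next definition isolates the only feature of i.i.d.\ initialization that we use.

\begin{defn}\label{def:iid}
A MF limit is \textit{of i.i.d.\ type}, with first-layer law $\rho^1$, if $(\Omega_1,P_1)=(\R^d\times\Omega',\rho^1\otimes P')$ and, for $c_1=(u,c')$, we have $w_1(0,c_1)=u$, while $b_1(0,c_1)$ and $w_2(0,c_1,c_2)$ do not depend on $u$.
\end{defn}

The limits of i.i.d.-initialized networks found in \cite[Appendix D]{PN21} and \cite[Section 5]{NP23} are of this type. The centered part of an intermediate weight averages out of both passes, so the weight can be replaced by its mean. For the network of Section \ref{sec:net}, this gives $(\Omega_2,P_2)=(\R,\rho^3)$, $w_3(0,a)=a$, and $w_2(0,\cdot,\cdot)$ equal to the mean of $\rho^2$. Definition \ref{def:iid} places no restriction on the later layers. In particular they may be finite, so only the first layer needs to be infinitely wide.

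\section{The mean field limit cannot break symmetry}\label{sec:lower}

\subsection{Invariance of the hidden neurons}

Let $G$ be a compact subgroup of $O(d)$ and let $g$ be Haar distributed on $G$. We measure how well two orbits can be told apart from one linear projection:
\[
\mathsf d_G(x,x')=\sup_{u\in\R^d}\ \mathrm{TV}\big(\mathrm{Law}\ip{u}{gx},\ \mathrm{Law}\ip{u}{gx'}\big).
\]

\begin{thm}\label{thm:sym}
Consider a MF limit of i.i.d.\ type under Assumption \ref{as:reg}. Suppose that $\rho^1$ is $G$-invariant and that $(gX,Y)\sim\cP$ for every $g\in G$. Then for all $t\ge0$, $i\ge2$, $c_i\in\Omega_i$, $g\in G$ and $x\in\R^d$,
\[
H_i(t,gx,c_i)=H_i(t,x,c_i).
\]
Moreover, for all $x,x'\in\R^d$,
\[
|\hat y(t,x)-\hat y(t,x')|\le \big(K(1+t)\big)^{C_L}\,\mathsf d_G(x,x').
\]
\end{thm}

Depth enters this bound only through the exponent. If no single projection distinguishes two orbits, then neither does the limit in polynomial time.

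\subsection{The orientation task}

Let $m\ge5$ with $m\equiv1\pmod 4$, let $D\ge20m$ be odd, and put $d=2D$. We view an input $x\in\R^d=\R^{D\times2}$ as a cloud of $D$ points in the plane. For $1\le k\le m$ and a unit vector $v\in\R^2$, let
\[
\omega_k=\Big(\cos\frac{2\pi k}m,\ \sin\frac{2\pi k}m\Big),\qquad
\Sigma_v=I+\frac14\begin{pmatrix}v_1&v_2\\ v_2&-v_1\end{pmatrix}.
\]

\begin{defn}\label{def:task}
The distribution $\cP_{m,d}$ is generated as follows. Let $Y=1$ with probability $2/3$ and $Y=-1$ otherwise. Independently, draw $k$ uniformly from $\{1,\dots,m\}$, and draw $Q$ uniformly among $D\times2$ matrices with orthonormal columns. Set
\[
v=Y\omega_k,\qquad X=Q\,\Sigma_v^{1/2}/\sqrt2 .
\]
\end{defn}

Thus $|X|=1$ and $X^\top X=\Sigma_v/2$. The cloud is slightly elongated in one of $2m$ equally spaced directions, and the labels of consecutive directions alternate. Both $v$ and $Y$ are functions of $X$. The best constant predictor has squared error $\mathrm{Var}(Y)=8/9$.

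Let $G_m$ be the group of maps $x\mapsto OxO'$, where $O\in O(D)$ and $O'$ is a planar rotation by a multiple of $\pi/m$. Such a map rotates $v$ by a multiple of $2\pi/m$. Hence each class is a single orbit of $G_m$, carrying its invariant measure.

\begin{lem}\label{lem:tv}
Under $\cP_{m,d}$, for every $u\in\R^d$, the laws of $\ip uX$ given $Y=1$ and given $Y=-1$ are within $C2^{-m}$ in total variation.
\end{lem}

\subsection{Main result: an exponential lower bound}

\begin{thm}\label{thm:lower}
Train on $\cP_{m,d}$ any MF limit of i.i.d.\ type that has depth $L$, satisfies Assumption \ref{as:reg}, and has a rotation invariant $\rho^1$. Then for all $t\ge0$,
\[
\E_Z\big[(Y-\hat y(t,X))^2\big]\ \ge\ \frac89-\big(K(1+t)\big)^{C_L}\,2^{-m}.
\]
\end{thm}

This covers, for example, $\tanh$ networks with a Gaussian first layer of any variance, random biases, and all layers trained. It is consistent with \cite[Theorem 8]{PN21}: whenever that theorem applies here, the convergence it promises takes exponential time to begin.

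\begin{rem}\label{rem:two}
Lemma \ref{lem:tv} also gives squared error at least $8/9-CB2^{-m}$ for every function $\int\psi_c(\ip{u_c}{x})\,\mu(dc)$ with $\int\sup|\psi_c|\,\mu(dc)\le B$. This includes two-layer networks with bounded activation and total output weight $B$. It also includes gradient descent from zero with a bounded inner product kernel, such as the neural tangent kernel of a fully connected network, with $B$ proportional to the time.
\end{rem}

\section{Finite networks learn in polynomial time}\label{sec:upper}

\subsection{Choice of the network}

\begin{assumption}\label{as:net}
The data are drawn from $\cP_{m,d}$, where $m\ge C_0$ and $m^{C_0}\le d\le e^{m/6}$ for a large absolute constant $C_0$. In addition:
\begin{enumerate}
\item Activations: $\varphi_1(z)=\cos z-e^{-1/2}$ and $\varphi_2(z)=\arctan z-\dfrac1{2(1+z^2)}$.
\item Initialization: $\rho^1$ is uniform on the sphere of radius $\sqrt d$, $\rho^2$ is uniform on $\{\pm d^2\}$, and $\rho^3$ is any law on $[1/8,1/4]$.
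\item Loss: $|\partial_2\cL|\le1$, and $\partial_2\cL(y,\hat y)=-y$ whenever $y=\pm1$ and $|\hat y|\le1-1/m$.
\item Rates and terminal time: $\xi_2=32ed$, $\ \xi_3=m^{-48}$, and $T=(1-3/m)(2/\pi)^2m^{50}$.
\end{enumerate}
\end{assumption}

The function $\varphi_2$ is a skewed sigmoid, strictly increasing from $-\pi/2$ to $\pi/2$. Admissible losses include the hinge loss, the absolute loss, and the Huber loss with slope $1$ and threshold $1/m$. With the last of these, the network satisfies Assumptions 1 and 2 of \cite{PN21} with $K=d^2$. None of the choices depends on the widths. We have not tried to optimize exponents.

\subsection{Main result: polynomial-time learning}

\begin{thm}\label{thm:finite}
Under Assumption \ref{as:net}, let $d^6\le n_1\le e^m$, $\ n_2\ge d$, $\ 0<\epsilon\le1/n_1$ and $0\le\xi_1\le1/n_1$. Run SGD from the i.i.d.\ initialization. With probability at least $1-1/m$,
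\[
\E_Z\big[(Y-\hat{\mathbf y}(\lfloor T/\epsilon\rfloor,X))^2\big]\le\frac{16}{m^2}.
\]
\end{thm}

Take the smallest admissible $d$ for each $m$, so that $m\ge d^c$. Theorems \ref{thm:lower} and \ref{thm:finite} then give the following.

\begin{cor}\label{cor:sep}
There is a sequence of noiseless binary classification tasks, in dimensions $d\to\infty$, for which the following hold.
\begin{enumerate}
\item An i.i.d.-initialized three-layer network of widths $d^6$ and $d$ reaches squared error $o(1)$ within $d^7$ steps of SGD, with probability $1-o(1)$.
\item For each fixed depth, every MF limit as in Theorem \ref{thm:lower} with $K\le\exp(d^c)$ has squared error at least $\mathrm{Var}(Y)-o(1)$ at all times $t\le\exp(d^c)$.
\item Consider the network in the first statement, with the Huber loss and $\xi_1=0$. There are widths $n_1=n_2\ge\exp(d^c)$ such that, for every $\epsilon\le1/n_1$, with probability $1-o(1)$ its output at time $T\le d$ is at $L^2$ distance at least $0.9$ from that of its own MF limit.
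\end{enumerate}
\end{cor}

By the third statement, no bound of the form $\mathrm{poly}(K,T,d)\,(n_{\min}^{-c}+\epsilon^c)$ can replace the one in \cite[Theorem 3 and Corollary 4]{PN21}. Those results also show that the upper limit on $n_1$ in Theorem \ref{thm:finite} cannot be dropped. The same network, with the same hyperparameters, fails at time $T$ once it is wide enough.

The obstruction belongs to i.i.d.\ initialization. It disappears if each second-layer neuron starts from the response of the first layer to a uniformly random input.

\begin{thm}\label{thm:corr}
Under Assumption \ref{as:net} with the Huber loss and $\xi_1=0$, consider the three-layer MF limit without biases in which $(\Omega_1,P_1)=(\R^d,\rho^1)$, $\ (\Omega_2,P_2)=(\mathbb S^{d-1}\times\R,\mathrm{Unif}\otimes\rho^3)$, and
\[
w_1(0,u)=u,\qquad w_2(0,u,(x_0,a))=\delta\,\varphi_1(\ip u{x_0}),\qquad w_3(0,(x_0,a))=a.
\]
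For every $\delta\in[e^{-m/4},1]$, we have $\E_Z[(Y-\hat y(T,X))^2]\le16/m^2$.
\end{thm}

At $\delta=0$ this is the i.i.d.\ limit, whose error is $8/9-o(1)$ or more.

\begin{rem}
The proofs use $\varphi_1$ and $\rho^1$ only through the boundedness of $\varphi_1$ and $\varphi_1'$, rotation invariance, and the expansion \eqref{eq:k}. These are unaffected if we add $d^{-1}\sin z$ to $\varphi_1$ and mix $\rho^1$ with a standard Gaussian of weight $d^{-2}$. The full support and universal approximation conditions of \cite[Assumption 3]{PN21} then hold as well.
\end{rem}

\subsection{High-level idea of the proof}

The kernel of the first layer has two leading eigenfunctions on the data, close to the two coordinates of $v$. All other eigenvalues are smaller by a factor of order $d$. The pre-activation of a second-layer neuron therefore stays close to $\ip qv$ for some $q\in\R^2$. While the output is in the range where the loss is linear, the neurons do not interact, and each $q$ climbs the potential
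\begin{equation}\label{eq:Psi}
\Psi(q)=\E_Z\big[Y\varphi_2(\ip qv)\big].
\end{equation}
By symmetry, $q=0$ is a critical point, and the MF limit never leaves it. It is unstable, because $\E Y>0$ and $\varphi_2''(0)>0$.

In a finite network the neurons start at random points near $0$, with nearly uniform angles. They move outward and settle near the $m$ rays through $\omega_1,\dots,\omega_m$, in nearly equal numbers. A neuron near the $k$-th ray computes approximately $\frac\pi2\sign\ip{\omega_k}v$. None of these features is invariant, but their sum is:
\begin{equation}\label{eq:sum}
\sum_{k=1}^m\sign\ip{\omega_k}{v}=Y .
\end{equation}
Indeed, exactly $(m+1)/2$ of the $\omega_k$ make an acute angle with a given one. The third layer then slowly scales this sum up.

There are two difficulties. First, the initial value of $q$ is proportional to $n_1^{-1/2}$ and may be exponentially small, while the error in the reduction to $\R^2$ is of order $1/d$. An error of that size could push all neurons in the same direction. We show that the large part of the error is itself invariant, and so exerts no force at $q=0$. What remains is small relative to $|q|$. Second, the motion lasts for a polynomial time, so Gronwall's inequality is of no use. We sum \eqref{eq:Psi} in closed form and find that $|q|\cos(m\theta/2)$, where $\theta$ is the angle from the nearest ray, is a Lyapunov function that tolerates such relative errors.

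\section{Discussion}

MF limits of multilayer networks were constructed in \cite{AOY19,SS22,PN21,NP23,FLYZ21}. It was found in \cite{AOY19,NP23} that i.i.d.\ initialization makes the middle layers degenerate from depth four on, and this motivated the correlated initializations of \cite{PN20,FLYZ21}. Those results describe the form of the limit. They do not compare what it can learn with what finite networks can learn. Theorems \ref{thm:lower}, \ref{thm:finite} and \ref{thm:corr} show that the cost is exponential, that it is already paid at depth three, and that random biases do not remove it. To our knowledge, this is the first superpolynomial separation in learning time between networks of polynomial size and a feature learning limit that holds uniformly over the hyperparameters of the limit.

For two layers, there are conditions under which polynomially many neurons follow the limit for a long time (\cite{GWB25,GB26}). The closest negative result is that of Wang and Yang \cite{WY26}. They construct a two-layer network that fits earlier than its limit because of a sampling imbalance, and needs exponential width to follow it. Their comparison is between one network and its own limit, which also fits the data. Ours exhibits a task that a whole class of limits cannot learn efficiently. The Gaussian fluctuations studied in \cite{PN21b} describe the first correction at a fixed time as the width grows. In our setting the fluctuations reach order one and do all of the learning.

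Several of our ingredients have precedents. Deducing invariance from uniqueness is standard for two-layer limits (\cite{MMN18,HC23,MF24}), and equivariance of training is used for lower bounds in \cite{AB22}. Ren, Zhou and Ge \cite{RZG23} use spherical symmetry to keep the single hidden feature of a three-layer model radial, and ask about targets that need more than one feature. Lemma \ref{lem:tv} is a moment matching argument in the spirit of \cite{DKS17}. Escape from a symmetric plateau is a classical theme (\cite{SS95}). Separations between two and three layers achieved by gradient methods are proved in \cite{SL22,RZG23,NDL23}. Theorem \ref{thm:finite} and Remark \ref{rem:two} give another as a by-product.

Our results have limitations. The activations in Theorem \ref{thm:finite} are chosen for the proof, and the first layer moves very little. We do not know whether a $\tanh$ network with Gaussian weights learns the task. The lower bound needs exact symmetry of the data. It also does not cover the maximal update parametrization (\cite{YH21}), where the initial fluctuations of the hidden layers survive in the limit. Whether finite networks can be exponentially faster than that limit too is a natural next question.

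\newpage
\appendix

\section{Symmetry of the MF limit: proofs for Section \ref{sec:lower}}\label{app:sym}

\subsection{Well-posedness and a priori bounds}

Regard the MF ODEs as an equation for $W(t)-W(0)$ in the Banach space of bounded measurable functions. The first-layer weights and the biases may be unbounded, but they enter the right-hand side only through bounded Lipschitz functions. The right-hand side is therefore bounded and Lipschitz on bounded sets, and there is a unique local solution.

Put $A=K(1+t)$. We have $|\Delta_L|\le A^2$. If $i\ge2$ and $|\Delta_i|\le A^p$ on $[0,t]$, then on $[0,t]$
\[
|w_i|\le K+tK^2A^p\le A^{p+2},\qquad |\Delta_{i-1}|\le A^{2p+3}.
\]
By downward induction,
\begin{equation}\label{eq:apriori}
|w_i|\le A^{C_L}\quad(i\ge2),\qquad |\Delta_i|\le A^{C_L}\quad(i\ge1).
\end{equation}
All velocities are thus bounded on bounded time intervals, and the solution is global.

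\subsection{Proof of Theorem \ref{thm:sym}}

Fix $g\in G$. For $c_1=(u,c')$ write $gc_1=(gu,c')$, and for $z=(x,y)$ write $gz=(gx,y)$. These maps preserve $P_1$ and $\cP$. Define $W^g$ by
\[
w_1^g(t,c_1)=g^{-1}w_1(t,gc_1),\qquad b_1^g(t,c_1)=b_1(t,gc_1),\qquad w_2^g(t,c_1,c_2)=w_2(t,gc_1,c_2),
\]
leaving the other parameters unchanged. Denote its forward and backward quantities by $H_i^g$ and $\Delta_i^g$. Then $H_1^g(x,c_1)=H_1(gx,gc_1)$. Since $P_1$ is invariant, the recursions give, for $i\ge2$,
\[
H_i^g(x,c_i)=H_i(gx,c_i),\qquad \Delta_i^g(z,c_i)=\Delta_i(gz,c_i),\qquad \Delta_1^g(z,c_1)=\Delta_1(gz,gc_1).
\]
Since $\cP$ is invariant, $W^g$ solves the MF ODEs. For example,
\[
\E_Z[\Delta_1^g(Z,c_1)X]=g^{-1}\E_Z[\Delta_1(gZ,gc_1)\,gX]=g^{-1}\E_Z[\Delta_1(Z,gc_1)X],
\]
and the other equations follow from the same substitution. By Definition \ref{def:iid}, $W^g(0)=W(0)$. Uniqueness gives $W^g=W$, which proves the first claim.

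Consequently $H_2(t,x,c_2)=\E_gH_2(t,gx,c_2)$ for Haar distributed $g$. For each $c_1$, the function $s\mapsto\varphi_1(s+b_1(t,c_1))$ is bounded by $K$. Exchanging $\E_g$ and $\E_{C_1}$ therefore gives
\[
|H_2(t,x,c_2)-H_2(t,x',c_2)|\le2K\sup|w_2(t,\cdot,\cdot)|\ \mathsf d_G(x,x').
\]
Each later layer multiplies such a bound by at most $K\sup|w_i|$, and $\varphi_L$ multiplies it by at most $K$. The second claim follows from \eqref{eq:apriori}. \qed

\subsection{Proofs of Lemma \ref{lem:tv} and Theorem \ref{thm:lower}}

For a symmetric $2\times2$ matrix $S$, let $p(S)=(S_{11}-S_{22},\,2S_{12})$. Then
\begin{equation}\label{eq:trace}
\tr(\Sigma_vS)=\tr S+\tfrac14\ip v{p(S)},
\end{equation}
and $|p(S)|\le\tr S$ if $S\succeq0$. Note also that $\det\Sigma_v=15/16$, that $\Sigma_v$ has eigenvalues $3/4$ and $5/4$, and that its adjugate is $\Sigma_{-v}$.

\begin{proof}[Proof of Lemma \ref{lem:tv}]
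The law of $X$ given $v$ is invariant under left multiplication by $O(D)$. So we may assume that only the first two rows of $u\in\R^{D\times2}$ are nonzero. Then $\ip uX$ is a function of $M=M_0\Sigma_v^{1/2}$, where $M_0$ is the top $2\times2$ block of $Q$. It suffices to compare the laws of $M$ in the two classes.

Let $\ell=(D-5)/2$, an integer. By Theorem \ref{thm:corner}, $M_0$ has density $c_D\det(I-M_0^\top M_0)^\ell$ on $\{M_0^\top M_0\prec I\}$. This density is at least $c_D/4$ on the ball $|M_0|^2\le1/\ell$, so $c_D\le C\ell^2$.

Write $S=M^\top M$ and $\tau=\tr S=|M|^2$. If $\tau>1/2$, then some entry of $M_0$ has square larger than $1/10$. For each $v$ this has probability at most $8e^{-D/20}\le 8e^{-m}$. On $\{\tau\le1/2\}$ we have $S\prec\Sigma_v$ for every $v$, and the density of $M$ given $v$ is
\[
c_D\Big(\frac{16}{15}\Big)^{\ell+1}\det(\Sigma_v-S)^\ell .
\]
By \eqref{eq:trace},
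\[
\det(\Sigma_v-S)=B+\tfrac14\ip v{p(S)},\qquad B=\tfrac{15}{16}-\tau+\det S>0 .
\]
Since $\det S\le\tau^2/4\le\tau/8$, we have $B+\frac12|p(S)|\le\frac{15}{16}-\frac38\tau\le\frac{15}{16}e^{-3\tau/8}$.

Expand the $\ell$-th power by the binomial theorem. For $j<m$ and any $p\in\R^2$,
\[
\sum_k\ip{\omega_k}p^j=\sum_k\ip{-\omega_k}p^j .
\]
This is trivial for even $j$. For odd $j$, both sides vanish, because the summand is a trigonometric polynomial in the angle of $\omega_k$ with nonzero frequencies smaller than $m$. Hence on $\{\tau\le1/2\}$ the two class densities differ by at most
\[
2c_D\Big(\frac{16}{15}\Big)^{\ell+1}\sum_{j\ge m}\binom\ell jB^{\ell-j}\Big(\frac{|p(S)|}4\Big)^j
\le2c_D\Big(\frac{16}{15}\Big)^{\ell+1}2^{-m}\Big(B+\frac{|p(S)|}2\Big)^\ell
\le C\ell^2\,2^{-m}e^{-3\ell|M|^2/8}.
\]
The integral of the right-hand side over $\R^4$ is $C2^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} and Remark \ref{rem:two}]
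For a predictor $f$ with class means $f_\pm=\E[f(X)\mid Y=\pm1]$,
\[
\E_Z[(Y-f(X))^2]\ge\tfrac23(1-f_+)^2+\tfrac13(1+f_-)^2\ge\tfrac29\big(2-(f_+-f_-)\big)^2\ge\tfrac89-|f_+-f_-|.
\]
With Lemma \ref{lem:tv}, this proves the remark. Next, if $x$ belongs to one of the classes and $g$ is Haar distributed on $G_m$, then $gx$ has the law of $X$ in that class. So $\mathsf d_{G_m}(x,x')\le C2^{-m}$ for all $x,x'$ in the support of $X$. Theorem \ref{thm:sym} bounds $|f_+-f_-|$ for $f=\hat y(t,\cdot)$. The constant $C$ can be absorbed into the exponent since $K\ge2$.
\end{proof}

\section{Learning the orientation task: proofs for Section \ref{sec:upper}}

Assumption \ref{as:net} is in force throughout this appendix. We write $A\lesssim B$ if $A\le m^CB$ for an absolute constant $C$ that does not depend on $C_0$. In particular $T\lesssim1$. The constant $C_0$ is chosen last, so any quantity that is $\lesssim d^{-1/2}$ may be assumed smaller than a prescribed negative power of $m$.

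We regard $Y$ and $v$ as functions of the input, and write $\Pi$ for conditional expectation given $v$. We have $\E[v\mid Y]=0$ and $\E[vv^\top]=I/2$. The first three derivatives of $\varphi_2$ are bounded, and so is $z\varphi_2'(z)$.

\subsection{The kernel of the first layer}

For a fixed unit vector $x\in\R^{D\times2}$, we have $\ip Xx=\ip Q{x\Sigma_v^{1/2}}/\sqrt2$. The two columns of $Q$ are uncorrelated uniform unit vectors in $\R^D$. With \eqref{eq:trace}, this gives
\begin{equation}\label{eq:mom}
\E[\ip Xx^2\mid v]=\frac1d\Big(1+\frac14\ip v{p(x^\top x)}\Big),\qquad \E[\ip Xx^8\mid v]\le Cd^{-4}.
\end{equation}

\begin{lem}\label{lem:kernel}
For unit vectors $x,x'$ and $u\sim\rho^1$, we have $\E[\varphi_1(\ip ux)\varphi_1(\ip u{x'})]=\mathsf k(\ip x{x'})$, where
\begin{equation}\label{eq:k}
\mathsf k(s)=\frac1{2e}\Big(s^2-\frac1d\Big)+O(s^4+d^{-2}).
\end{equation}
The operator $\cK g(x)=\xi_2\,\E_Z[\mathsf k(\ip xX)g(X)]$ satisfies
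\[
\cK g=\ip{\E_Z[vg]}{v}+\cR g,\qquad\|\cR\|\le C/d,
\]
and $\cR$ maps functions of $Y$ to functions of $Y$.
\end{lem}

\begin{proof}
Let $\chi(a)=\E\cos(\sqrt a\,u_1)$. We have $\E u_1^{2j}=(2j-1)!!\prod_{i<j}(1+2i/d)^{-1}$, and the product equals $1-j(j-1)/d+O(j^4/d^2)$. Summing the series gives
\[
\chi(a)=e^{-a/2}\Big(1-\frac{a^2}{4d}\Big)+O(d^{-2}),\qquad0\le a\le4.
\]
Therefore
\[
\mathsf k(s)=\frac{\chi(2+2s)+\chi(2-2s)}2-2e^{-1/2}\chi(1)+e^{-1}=\frac{\cosh s-1}e-\frac1{2ed}+O\Big(\frac{s^2}d+d^{-2}\Big),
\]
which is \eqref{eq:k}. By \eqref{eq:mom}, the error term in \eqref{eq:k} defines an operator of Hilbert--Schmidt norm $O(d^{-2})$.

For the main term, write $X\otimes X=\Gamma_v+\Xi(X)$, where $\Gamma_v=\E[X\otimes X\mid v]$. Let $x'$ be a point of the support, with orientation $v'$. Then $p(x'^\top x')=v'/4$, and \eqref{eq:mom} gives $\ip{\Gamma_v}{x'\otimes x'}=(1+\ip v{v'}/16)/d$. This depends on $x'$ only through $v'$, so $\ip{\Gamma_v}{\Xi(x')}=0$. It follows that on the support
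\[
\ip x{x'}^2-\frac1d=\frac{\ip v{v'}}{16d}+\ip{\Xi(x)}{\Xi(x')}.
\]
The last kernel has operator norm $\sup_{|M|=1}\E\,\mathrm{Var}(\ip{X\otimes X}M\mid v)$. Given $v$, and in terms of the columns $Q_1,Q_2$ of $Q$,
\[
\ip{X\otimes X}M=Q_1^\top A_1Q_1+Q_2^\top A_2Q_2+Q_1^\top A_3Q_2,\qquad |A_i|\le C,
\]
with $A_1,A_2$ symmetric. The first two terms have variance at most $2|A_i|^2/D^2$. Conditioning on $Q_1$ shows that the third has second moment at most $|A_3|^2/(D(D-1))$. So the operator norm is $O(d^{-2})$. Multiplying by $\xi_2=32ed$ gives the decomposition of $\cK$.

Finally, $\cK$ commutes with $G_m$, and the $G_m$-invariant functions are the functions of $Y$. On them $\cR=\cK$, because $\E[v\mid Y]=0$.
\end{proof}

\subsection{One neuron in the plane}

Since $v=Y\omega_k$ and $\E Y=1/3$, the potential \eqref{eq:Psi} is
\begin{equation}\label{eq:Psi2}
\Psi(q)=\frac1m\sum_{k=1}^m\Big[\arctan\ip q{\omega_k}-\frac1{6(1+\ip q{\omega_k}^2)}\Big].
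\end{equation}
Let $R=|q|>0$, and let $\theta$ be the angle of $q$ measured from any one of the $\omega_k$. Define $\alpha>0$ by $\sinh\alpha=1/R$, and put
\[
s=\cos m\theta,\qquad h=\sinh m\alpha,\qquad \gamma=\frac h{R^2(h^2+s^2)} .
\]

\begin{lem}\label{lem:pot}
$\Psi$ is a smooth function of $(R,s)$, and
\[
\frac{m^2}{R^2}\,\partial_s\Psi\ge\frac m2\,\gamma,\qquad\qquad \frac1R\,\partial_R\Psi\ge\frac1{6(1+R^2)^2}-\gamma\,(1-s).
\]
\end{lem}

\begin{proof}
We use the Fourier series
\begin{align*}
\arctan\frac{\cos\theta}{\sinh\alpha}&=2\sum_{n\ge1\text{ odd}}\frac{(-1)^{(n-1)/2}}n\,e^{-n\alpha}\cos n\theta,\\
\frac{\sinh\alpha\cosh\alpha}{\sinh^2\alpha+\cos^2\theta}&=\sum_{n\in\mathbb Z}(-1)^ne^{-2|n|\alpha}e^{2in\theta}.
\end{align*}
The first is the real part of $2\arctan(e^{-\alpha+i\theta})$. The second is a Poisson kernel, and its product with $\tanh\alpha$ is $1/(1+R^2\cos^2\theta)$. Averaging over the shifts of $\theta$ by multiples of $2\pi/m$ keeps the terms with $m\mid n$. Since $m\equiv1\pmod4$, their signs follow the original pattern. Hence
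\[
\Psi=\frac1m\arctan\frac sh-\frac{\tanh\alpha}6\cdot\frac{h\cosh m\alpha}{h^2+s^2}.
\]
Differentiating in $s$,
\[
\partial_s\Psi=\frac h{m(h^2+s^2)}\Big[1+\frac{s\,m\tanh\alpha\,\cosh m\alpha}{3(h^2+s^2)}\Big].
\]
We have $m\tanh\alpha\le h$, $\ \cosh m\alpha\le1+h$, and $|s|h(1+h)\le\frac32(h^2+s^2)$. So the bracket is at least $1/2$, which proves the first inequality.

Next, $R\,d\alpha/dR=-\tanh\alpha$. Also $\cosh m\alpha\,\tanh\alpha\le h$, because $\tanh\alpha\le\tanh m\alpha$. Therefore
\[
R\,\partial_R\Big(\frac1m\arctan\frac sh\Big)=\frac{s\cosh m\alpha\,\tanh\alpha}{h^2+s^2}\ge\frac{h\min(s,0)}{h^2+s^2}\ge-R^2\gamma(1-s).
\]
For the other part of $\Psi$ we use \eqref{eq:Psi2} directly. With $z_k=\ip q{\omega_k}$, applying $R\,\partial_R$ to it gives
\[
\frac1{3m}\sum_k\frac{z_k^2}{(1+z_k^2)^2}\ge\frac{R^2}{6(1+R^2)^2}. \qedhere
\]
\end{proof}

For a path $q(\cdot)$, write $q^*(\tau)=\sup_{\tau'\le\tau}|q(\tau')|$.

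\begin{lem}\label{lem:plane}
Let $S\le m^{60}$, and let $q:[0,S]\to\R^2$ be Lipschitz with
\[
\dot q=\nabla\Psi(q)+\zeta,\qquad|\zeta|\le m^{-80}q^*\quad\text{almost everywhere.}
\]
Suppose that $e^{-m}\le|q(0)|\le1$, and that the angle between $q(0)$ and $\omega_k$ is at most $\pi/m-m^{-5}$. Then for every $\tau\in[m^{42},S]$ we have $|q(\tau)|\ge m^5$ and, for all $2m$ values of $v$,
\begin{equation}\label{eq:lock}
\varphi_2(\ip{q(\tau)}v)=\frac\pi2\sign\ip{\omega_k}v+O(m^{-4}).
\end{equation}
\end{lem}

\begin{proof}
We may assume $S\ge m^{42}$. Measure $\theta$ from $\omega_k$, and put $\psi=m\theta$ and $\Lambda=R\cos(\psi/2)$.

\paragraph*{Step 1: Monotone quantities.}
Consider the maximal interval starting at $0$ on which
\begin{equation}\label{eq:boot}
|\psi|\le\pi-m^{-4}/2,\qquad q^*\le m^6R .
\end{equation}
On it, $R>0$, $\ \cos(\psi/2)\ge m^{-5}$ and $|\zeta|\le m^{-74}R$. In polar coordinates,
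\[
\Big|\dot\psi+\frac{m^2}{R^2}\,\partial_s\Psi\,\sin\psi\Big|\le m^{-73},\qquad\Big|\frac d{d\tau}\log R-\frac1R\,\partial_R\Psi\Big|\le m^{-74}.
\]
Since $\partial_s\Psi>0$, the quantity $|\psi|$ increases by at most $m^{-13}$ over any subinterval. Lemma \ref{lem:pot} and the identity $\tan(\psi/2)\sin\psi=1-s$ give
\begin{equation}\label{eq:angle}
\frac d{d\tau}\log\cos\frac\psi2\ge\frac m4\,\gamma(1-s)-\frac12m^{-68}.
\end{equation}
Adding the radial inequality of Lemma \ref{lem:pot}, and using $m\ge4$,
\begin{equation}\label{eq:lyap}
\frac d{d\tau}\log\Lambda\ge\frac1{6(1+R^2)^2}-m^{-68}.
\end{equation}
So for $\tau'\le\tau$ we have $\Lambda(\tau)\ge\Lambda(\tau')/2$, and hence $R(\tau')\le m^5\Lambda(\tau')\le2m^5R(\tau)$. Both inequalities in \eqref{eq:boot} are therefore strict on the interval, which must be all of $[0,S]$.

\paragraph*{Step 2: The radius grows.}
While $\Lambda\le2m^5$, we have $R\le2m^{10}$, and \eqref{eq:lyap} shows that $\log\Lambda$ grows at rate at least $m^{-40}/200$. Since $\Lambda(0)\ge m^{-5}e^{-m}$, the level $2m^5$ is reached by time $400m^{41}\le m^{42}$. From then on, $R\ge\Lambda\ge m^5$.

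\paragraph*{Step 3: The angle locks.}
Before that time, $q$ crosses the annulus $m\le R\le2m$. In the annulus, $0.4\le h\le1.2$, so $\gamma\ge c/m^2$. Also $|\frac d{d\tau}R^2|\le2\sup|z\varphi_2'(z)|+2R|\zeta|\le C$, so the crossing lasts at least $cm^2$. If $|\psi|\ge\pi/4$ during the whole crossing, then by \eqref{eq:angle} the quantity $\log\cos(\psi/2)$ gains at least $cm-1$. This is impossible, because it lies in $[-5\log m,0]$. So $|\psi|<\pi/4$ at some moment, and $|\psi|\le\pi/3$ ever after.

The angle between $\omega_k$ and $v$ is a multiple of $\pi/m$. Since $m$ is odd, it differs from $\pi/2$ by at least $\pi/(2m)$. For $\tau\ge m^{42}$ we have $|\theta|\le\pi/(3m)$. So $\ip qv$ has the sign of $\ip{\omega_k}v$, and $|\ip qv|\ge m^5\sin(\pi/(6m))\ge m^4/3$. This gives \eqref{eq:lock}.
\end{proof}

\subsection{The whole second layer}

The next proposition is deterministic. We will apply it both to SGD and to the limit in Theorem \ref{thm:corr}.

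Let $(\Omega_2,P_2)$ be a probability space of neurons. For $t\le T$ and $c_2\in\Omega_2$, let $a(t,c_2)\in\R$ be an output weight and let $H(t,c_2)$ be a square integrable function of the input, both jointly measurable. Put
\[
f_t=\E_{C_2}[a(t,C_2)\varphi_2(H(t,C_2))],\qquad r_t=-\partial_2\cL(Y,f_t).
\]
Dropping $c_2$ from the notation, define the errors $N(t)$ and $\nu(t)$ by
\begin{align}
H(t)&=H(0)+\int_0^ta(s)\,\cK\big[r_s\varphi_2'(H(s))\big]\,ds+N(t),\label{eq:H}\\
a(t)&=a(0)+\xi_3\int_0^t\E_Z\big[r_s\varphi_2(H(s))\big]\,ds+\nu(t).\label{eq:a}
\end{align}

\begin{prop}\label{prop:det}
Suppose that $a(0)\in[1/8,1/4]$ and $|a(t)-a(0)|\le2\xi_3t$ for all neurons. Suppose also that there are $\sigma\in[e^{-m/2},d^{-3/2}]$, $\ \bar a\in[1/8,1/4]$ and disjoint measurable sets $E_1,\dots,E_m\subseteq\Omega_2$ with the following properties.
\begin{itemize}
\item[(i)] $P_2(E_k)=1/m+O(m^{-5})$ and $\E_{C_2}[a(0,C_2)\mathbf 1_{E_k}]=\bar a/m+O(m^{-5})$.
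\item[(ii)] On $E_k$, we can write $H(0)=\ip{q_0}v+H^\perp$, where $m^{-5}\sigma\le|q_0|\le1$, the angle between $q_0$ and $\omega_k$ is at most $\pi/m-m^{-5}$, and
\[
\|H^\perp\|\lesssim\sigma d^{1/2},\qquad\|\Pi H^\perp\|\lesssim\sigma d^{-1/2}.
\]
\item[(iii)] On $E_k$, we have $\sup_{t\le T}\|N(t)\|\lesssim\sigma d^{-1/2}$ and $\sup_{t\le T}|\nu(t)|\lesssim d^{-1}$.
\end{itemize}
Then $\|f_T-Y\|\le4/m$.
\end{prop}

\begin{proof}
Call a neuron good if it lies in some $E_k$. The other neurons have total mass $O(m^{-4})$. All neurons satisfy $|a(t)|\le m^2$ for $t\le T$.

\paragraph*{Step 1: Decomposition.}
For a good neuron, let $g_s=r_s\varphi_2'(H(s))$, which is bounded by $C$. Define
\[
q(t)=q_0+\int_0^ta(s)\,\E_Z[vg_s]\,ds,\qquad J(t)=\int_0^ta(s)\,\cR g_s\,ds,\qquad\tilde a(t)=a(t)-\nu(t).
\]
By Lemma \ref{lem:kernel} and \eqref{eq:H}, $H(t)=\ip{q(t)}v+H^\perp+J(t)+N(t)$. We have $\|J(t)\|\lesssim d^{-1}$ and $\sigma\le d^{-3/2}$, so
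\begin{equation}\label{eq:crude}
\|H(t)-\ip{q(t)}v\|\lesssim d^{-1}\qquad(t\le T).
\end{equation}
Moreover,
\[
\dot q=a\,(\nabla\Psi(q)+\zeta),\qquad\zeta=\E_Z\big[v\big(r_t\varphi_2'(H)-Y\varphi_2'(\ip qv)\big)\big].
\]
As long as $a\ge1/10$, the change of time $\tau=\int_0^ta$ is bi-Lipschitz and has $\tau\le m^{52}$. It puts this equation in the form of Lemma \ref{lem:plane}.

\paragraph*{Step 2: Leaving the symmetric point.}
Let $T_1=m^{43}$. For $t\le T_1$, every neuron has $|a(t)-a(0)|\le2m^{-5}$. Hence $|f_t|\le1/2$ everywhere, and $r_t=Y$.

Split $J=I+F$, where $I=\E[J\mid Y]$. Both classes have probability at least $1/3$, so $\sup|I|\lesssim d^{-1}$. The function $Y\varphi_2'(I(s))$ depends only on $Y$, and by Lemma \ref{lem:kernel} so does its image under $\cR$. We may therefore subtract it from $g_s$ without changing $F$. This gives
\[
\|F(t)\|\lesssim d^{-1}\sup_{s\le t}\|H(s)-I(s)\|\le d^{-1}\Big(q^*(t)+\|H^\perp\|+\sup_{s\le t}\|N(s)\|+\sup_{s\le t}\|F(s)\|\Big).
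\]
Absorb the last term into the left-hand side, and use $\sigma\le m^5q^*$. We obtain $\|F(t)\|\lesssim d^{-1/2}q^*(t)$.

To bound $\zeta$, start from $\E_Z[Yv\varphi_2'(\ip qv+I+H^\perp+F+N)]$ and remove terms from the argument in three stages.
\begin{itemize}
\item Removing $F+N$ costs at most $C(\|F\|+\|N\|)\lesssim d^{-1/2}q^*$.
\item To remove $H^\perp$, expand to first order. Its coefficient $Yv\varphi_2''(\ip qv+I)$ is a bounded function of $v$. So the cost is at most
\[
C(\|\Pi H^\perp\|+\|H^\perp\|^2)\lesssim\sigma d^{-1/2}+\sigma^2d\lesssim d^{-1/2}q^* .
\]
\item Since $\E[v\mid Y]=0$, removing $I$ costs
\[
\Big|\E_Z\Big[Yv\big(\varphi_2'(\ip qv+I)-\varphi_2'(\ip qv)-\varphi_2'(I)+\varphi_2'(0)\big)\Big]\Big|\le C|q|\sup|I|\lesssim d^{-1}q^* .
\]
\end{itemize}
Thus $|\zeta|\le m^{-80}q^*$ on $[0,T_1]$. Since $\tau(T_1)\ge m^{42}$, Lemma \ref{lem:plane} gives $|q(T_1)|\ge m^5$.

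\paragraph*{Step 3: Growth of the output weights.}
Define
\[
\tilde f_t=\E_{C_2}\big[\mathbf 1_{\text{good}}\ \tilde a(t)\,\varphi_2(\ip{q(t)}v)\big].
\]
This is a function of $v$, and it is continuous in $t$. By \eqref{eq:crude}, (iii) and the bound on the mass of the other neurons,
\begin{equation}\label{eq:surr}
|f_t-\tilde f_t|\le Cm^{-2}+\mathcal E_t\quad\text{pointwise, where }\|\mathcal E_t\|\lesssim d^{-1}.
\end{equation}
Let $t^*$ be the largest time in $[0,T]$ such that $\max_v|\tilde f_t|\le1-2/m$ on $[0,t^*]$. Then $t^*>T_1$. For $t\le t^*$, the event $r_t\ne Y$ forces $\mathcal E_t\ge1/(2m)$. Chebyshev's inequality gives $\|r_t-Y\|\lesssim d^{-1}$. Together with \eqref{eq:crude}, this gives $|\zeta|\lesssim d^{-1}$ for good neurons. Since $q^*\ge1$ after $T_1$, the bound $|\zeta|\le m^{-80}q^*$ holds on all of $[0,t^*]$.

Fix a neuron in $E_k$. Let $t'$ be the largest time in $[0,t^*]$ such that $\tilde a\ge1/9$ on $[0,t']$. Then $t'>T_1$, and $a\ge1/10$ on $[0,t']$. By Lemma \ref{lem:plane}, \eqref{eq:lock} holds for $T_1\le t\le t'$. By \eqref{eq:sum} and symmetry in $k$, we have $\E_Z[Y\sign\ip{\omega_k}v]=1/m$. So on this interval
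\[
\frac d{dt}\tilde a=\xi_3\Big(\frac\pi{2m}+O(m^{-4})\Big)>0 .
\]
Hence $t'=t^*$. Since $\xi_3T\le m^2$ and $\xi_3T_1=m^{-5}$,
\[
\tilde a(t)=a(0)+\frac\pi{2m}\xi_3t+O(m^{-2})\qquad(T_1\le t\le t^*).
\]

\paragraph*{Step 4: Conclusion.}
Insert this formula and \eqref{eq:lock} into $\tilde f_t$, noting that $\tilde a=O(m)$. By (i) and \eqref{eq:sum}, for $T_1\le t\le t^*$,
\[
\tilde f_t=\beta(t)\,Y+O(m^{-2}),\qquad\beta(t)=\frac\pi{2m}\Big(\bar a+\frac\pi{2m}\xi_3t\Big).
\]
The function $\beta$ is positive and increasing, and $\beta(T)=1-3/m+\pi\bar a/(2m)$ lies in $[1-3/m,\,1-2.6/m]$. So $\max_v|\tilde f_{t^*}|<1-2/m$, which forces $t^*=T$. By \eqref{eq:surr}, $\|f_T-Y\|\le3/m+O(m^{-2})\le4/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

We apply Proposition \ref{prop:det} with the uniform measure on $\{1,\dots,n_2\}$, and with
\[
a(t,j)=\w_3(\lfloor t/\epsilon\rfloor,j),\qquad H(t,j)=\mathbf H_2(\lfloor t/\epsilon\rfloor,\cdot,j),\qquad\sigma^2=\frac{d^4}{\xi_2n_1}.
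\]
Let $\bar a$ be the mean of $\rho^3$. The bounds on $n_1$ give $e^{-m/2}\le\sigma\le d^{-3/2}$, and $\sigma d^{-1/2}$ is a constant multiple of $d/\sqrt{n_1}$. One step changes $\w_3$ by at most $2\epsilon\xi_3$, so the condition on $a$ holds.

\paragraph*{Step 1: The empirical kernel.}
Let $\phi_i=\varphi_1(\ip{\w_1(0,i)}\cdot)$. Let $\hat\cK$ be the operator with kernel $\hat\cK(x,x')=\xi_2n_1^{-1}\sum_i\phi_i(x)\phi_i(x')$. The expected squared Hilbert--Schmidt norm of $\hat\cK-\cK$ is at most $Cd^2/n_1$. So, with probability at least $1-C/m^2$,
\begin{equation}\label{eq:Khat}
\|\hat\cK-\cK\|\le md/\sqrt{n_1}\le1/d .
\end{equation}
From now on we condition on an initial first layer that satisfies \eqref{eq:Khat}.

\paragraph*{Step 2: The errors along the trajectory.}
Up to time $T$, the update rules give $|\w_2|\lesssim d^2$, and then $|\w_1(k,i)-\w_1(0,i)|\lesssim\xi_1d^2$. Let $\tilde H(k,j)=n_1^{-1}\sum_i\w_2(k,i,j)\phi_i$. On the support of $X$,
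\[
|\mathbf H_2(k,\cdot,j)-\tilde H(k,j)|\lesssim\xi_1d^4\le d/\sqrt{n_1}.
\]
If $x$ is the input drawn at step $k$, then
\[
\tilde H(k+1,j)-\tilde H(k,j)=\epsilon\,\w_3(k,j)\,r_{k\epsilon}(x)\,\varphi_2'(\mathbf H_2(k,x,j))\,\hat\cK(\cdot,x).
\]
The conditional mean of this increment is the integral in \eqref{eq:H} over one step, with $\hat\cK$ in place of $\cK$. By \eqref{eq:Khat}, replacing $\hat\cK$ by $\cK$ costs $\lesssim d/\sqrt{n_1}$ in total. The last incomplete step costs $\lesssim\epsilon$.

What remains of $N$ is a martingale with values in $L^2$, with at most $T/\epsilon$ increments, each of norm $\lesssim\epsilon d$. By Doob's inequality, the expected maximum of its squared norm is $\lesssim\epsilon d^2\le d^2/n_1$. The same argument applies to \eqref{eq:a}. Hence for each $j$,
\begin{equation}\label{eq:m1}
\E\sup_{t\le T}\|N(t,j)\|^2\lesssim\sigma^2/d,\qquad\E\sup_{t\le T}|\nu(t,j)|^2\lesssim\epsilon\le d^{-2}.
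\end{equation}

\paragraph*{Step 3: The initial fluctuations.}
The functions $H(0,j)=n_1^{-1}\sum_i\w_2(0,i,j)\phi_i$ are i.i.d.\ and centered, with covariance operator $\sigma^2\hat\cK$. Put $q_0=2\E_Z[vH(0,j)]$, so that $\ip{q_0}v$ is the orthogonal projection of $H(0,j)$ onto the span of $v_1$ and $v_2$. Let $H^\perp$ be the remainder.

The trace of $\hat\cK$ is at most $Cd$. The function $\Pi H^\perp$ is the projection of $H(0,j)$ onto a space of dimension less than $2m$ that is orthogonal to $v_1$ and $v_2$. On that space $\hat\cK$ has norm $O(1/d)$, by Lemma \ref{lem:kernel} and \eqref{eq:Khat}. Therefore
\begin{equation}\label{eq:m2}
\E\big[|q_0|^2+\|H^\perp\|^2\big]\le C\sigma^2d,\qquad\E\|\Pi H^\perp\|^2\le Cm\sigma^2/d .
\end{equation}

The same two facts show that $q_0/\sigma$ has covariance $I+O(1/d)$. It is a sum of $n_1$ independent centered vectors, each of length at most $Cd^2/(n_1\sigma)\le C\sqrt{d/n_1}$. Their third absolute moments thus sum to at most $C\sqrt{d/n_1}$. By Theorem \ref{thm:be}, and since a planar Gaussian with covariance $I+O(1/d)$ is within $O(1/d)$ of the standard one in total variation, the law of $q_0/\sigma$ agrees with the standard Gaussian on convex sets up to $O(1/d)$.

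Let $A_k$ be the set of vectors of length at least $m^{-5}$ whose angle with $\omega_k$ is at most $\pi/m-m^{-5}$. It is the difference of two nested convex sets. Hence $\mathbb P(q_0/\sigma\in A_k)=1/m+O(m^{-5})$.

\paragraph*{Step 4: Counting good neurons.}
Let $E_k'$ be the set of neurons with $q_0/\sigma\in A_k$. The pairs $(q_0,a(0))$ are i.i.d.\ over $j$, with independent components. By Chebyshev's inequality, the sets $E_k'$ satisfy (i), except with probability $Cm^{11}/n_2\le m^{-2}$.

Discard a neuron if one of the four random variables in \eqref{eq:m1} and \eqref{eq:m2} exceeds $m^7$ times the bound on its mean. Each neuron is discarded with probability at most $4m^{-7}$. So, with probability at least $1-4m^{-2}$, the discarded fraction is at most $m^{-5}$. Let $E_k$ consist of the remaining neurons of $E_k'$. These sets satisfy (i), (ii) and (iii). In particular $|q_0|\lesssim\sigma d^{1/2}\le d^{-1}$, so $|q_0|\le1$. The total failure probability is at most $C/m^2\le1/m$, and Proposition \ref{prop:det} completes the proof. \qed

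\subsection{Proof of Theorem \ref{thm:corr}}

Take $a=w_3$ and $H=H_2$. Since $\xi_1=0$, the MF ODEs give \eqref{eq:H} and \eqref{eq:a} with $N=0$ and $\nu=0$. Let $\sigma=\delta d^{-3/2}$. This lies in $[e^{-m/2},d^{-3/2}]$, because $d\le e^{m/6}$.

The neuron $(x_0,a)$ starts from $H(0)=\delta\,\mathsf k(\ip\cdot{x_0})$. Put
\[
q_0=\frac\delta{8ed}\,p(x_0^\top x_0),\qquad H^\perp=H(0)-\ip{q_0}v .
\]
By \eqref{eq:mom} and \eqref{eq:k},
\[
|q_0|\le1,\qquad\|H^\perp\|\le C\delta/d=C\sigma d^{1/2},\qquad\|\Pi H^\perp\|\le C\delta/d^2=C\sigma d^{-1/2}.
\]
Multiplying $x_0$ on the right by a planar rotation preserves its law, and rotates $p(x_0^\top x_0)$ by twice the angle. So the angle of $q_0$ is uniform. The first coordinate of $p(x_0^\top x_0)$ has the law of $2\,\mathrm{Beta}(D/2,D/2)-1$, whose density is at most $C\sqrt d$. So $|q_0|<m^{-5}\sigma$ has probability $O(m^{-5})$.

With $A_k$ as in the previous proof, let $E_k=\{q_0/\sigma\in A_k\}$. Since $a(0)$ is independent of $x_0$, these sets satisfy (i), (ii) and (iii), and Proposition \ref{prop:det} applies. \qed

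\section{Useful tools}

We have used the following two published results.

\begin{thm}[{\cite[Chapter 7]{Eat89}}]\label{thm:corner}
For $D\ge4$, the top left $2\times2$ block $M_0$ of a Haar distributed matrix in $O(D)$ has a density proportional to $\det(I-M_0^\top M_0)^{(D-5)/2}$ on the set $\{M_0^\top M_0\prec I\}$.
\end{thm}

\begin{thm}[\cite{Ben05}]\label{thm:be}
Let $V_1,\dots,V_n$ be independent centered random vectors in $\R^2$, and suppose that their sum has an invertible covariance $\Sigma$. Then for every convex set $A$,
\[
\Big|\mathbb P\Big(\sum_iV_i\in A\Big)-\mathbb P\big(\mathcal N(0,\Sigma)\in A\big)\Big|\le C\sum_i\E\,|\Sigma^{-1/2}V_i|^3 .
\]
\end{thm}

\end{document}
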